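# Sharp over-relaxation thresholds for alternating minimization in mean field inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baqué, Hours, Fleuret and Fua proved that coordinate-wise mean field inference converges once a Kullback–Leibler proximal term of any weight $\lambda>0$ is added. Their closed form update also makes sense for $\lambda<0$, where it becomes an over-relaxation method. We determine how far below zero $\lambda$ can go. If $W$ bounds the variation of the local fields, the critical weight as $W\to\infty$ is $-(1+o(1))/W$ for general energies and $-(1+o(1))(\log W)/W$ for pairwise ones. The logarithm comes from a second Lyapunov function, defined on three consecutive iterates, and it is already lost with three-body terms. Beyond these thresholds, we construct open sets of models on which the algorithm oscillates forever, away from every critical point.

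## 1 Introduction

Mean field inference replaces a posterior distribution by a product distribution, usually fitted one factor at a time. Coordinate methods of this kind can loop on non-convex problems (Powell, 1973). To exclude this, Baqué et al. (2015) penalise each step by $\lambda$ times its Kullback–Leibler (KL) divergence, and prove convergence for every $\lambda>0$. They leave open whether the penalty can also speed the method up.

Linear theory suggests looking at negative weights. Near a non-degenerate minimum, their scheme linearises to successive over-relaxation with parameter $1/(1+\lambda)$. It therefore converges locally for all $\lambda>-1/2$, and on a bipartite model swept colour by colour the best weight is negative (Young, 1971). Lengthened steps have long been used in variational learning, with safeguards (Salakhutdinov and Roweis, 2003; Honkela et al., 2003).

However, to our knowledge, the global behaviour for $\lambda<0$ has not been determined. Recent analyses of the sequential method treat $\lambda=0$ under log-concavity or weak interaction (Bhattacharya et al., 2023; Arnese and Lacker, 2024; Caprio et al., 2026). Oscillations are documented for parallel updates (Baqué et al., 2016; Plummer et al., 2020). The closest work concerns the Sinkhorn algorithm. Thibault et al. (2021) observe that a fixed over-relaxation may fail, and adapt it so that the objective stays monotone. Lehmann et al. (2022) obtain a safe range by contraction. Both give sufficient conditions only.

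We find the thresholds for mean field inference, uniformly in the number of variables. Let $W$ bound the variation of the field that acts on any one variable.

- For general energies, convergence holds down to $\lambda=-1/(W+4)$ and can fail at $-(1+o(1))/W$.
- For pairwise energies, the threshold is $-(\log W+O(\log\log W))/W$. Failure occurs with two variables and a unique critical point.
- With three-body terms, failure already occurs at $-(20+o(1))/W$.

The first convergence bound comes from the decrease of the objective, as in Thibault et al. (2021) and Bauschke et al. (2017). Our main contributions are the constructions, and the proof that pairwise models keep converging after this argument has broken down. That proof subtracts from the objective a multiple of the free energy of a three-fold cover of the graph. Lyapunov functions with memory appear in Marcus and Westervelt (1989) and Lessard et al. (2016), and Ruozzi and Tatikonda (2013) use graph covers to study linear iterations.

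**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $Q=(q_1,\dots,q_N)$ | a point of $(0,1)^N$, or the corresponding product of Bernoulli laws |
| $\sigma$, $u_i$ | the function $\sigma(u)=1/(1+e^{-u})$, and the log-odds $u_i=\sigma^{-1}(q_i)$ |
| $l(p,q)$ | $p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ |
| $D(Y,Q)$ | $\sum_i l(y_i,q_i)$ |
| $S(Q)$ | $\sum_i [q_i\log q_i+(1-q_i)\log(1-q_i)]$ |
| $D_{s,t}$, $d_t$ | $D(Q^s,Q^t)$ and $D(Q^{t-1},Q^t)$ |
| $\delta_t$ | the Euclidean distance from $Q^{t-1}$ to $Q^t$ |

## 2 Variational inference problem

Consider a posterior $P(x)\propto e^{-\Psi(x)}\prod_i p_i^0(x_i)$ on $\{0,1\}^N$, with a real-valued energy $\Psi$ and a prior $P^0\in(0,1)^N$ of log-odds $u^0$. The polynomial $\Omega(Q)=E_Q(\Psi(X))$ is multi-affine. Up to a constant, $KL(Q\|P)$ equals

$$G(Q)=H(Q)+S(Q),\qquad H(Q)=\Omega(Q)-\langle u^0,Q\rangle .$$

The *field* on variable $i$ is $h_i=-\partial_iH$. It does not depend on $q_i$, and $\partial_iG=u_i-h_i$.

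**Definition 1.** The *order* of the energy is the degree of $\Omega$. Its *width* is

$$\max_i\Big(\max_{[0,1]^N}h_i-\min_{[0,1]^N}h_i\Big).$$

The width is at most $2(\max\Psi-\min\Psi)$. For a pairwise energy with couplings $J_{ij}x_ix_j$, it equals $\max_i\sum_j|J_{ij}|$.

## 3 Over-relaxed alternate minimisation algorithm

**Procedure.** The algorithm of Baqué et al. (2015) starts at $Q^0=P^0$. Sweep $t$ visits $i=1,\dots,N$ in turn and sets

$$q_i^t=\arg\min_q\ \big\{G(q_1^t,\dots,q_{i-1}^t,q,q_{i+1}^{t-1},\dots,q_N^{t-1})+\lambda\,l(q,q_i^{t-1})\big\}.$$

This problem is strictly convex for every $\lambda>-1$. Put

$$\mu=-\lambda,\qquad \alpha=\frac{\mu}{1-\mu},$$

and let $h_i^t$ be the field on variable $i$ at the moment of its update. The optimality condition reads

$$h^t=(1-\mu)u^t+\mu u^{t-1},\qquad\text{that is,}\qquad u^t=(1+\alpha)h^t-\alpha u^{t-1}.\tag{1}$$

The fixed points of a sweep are the critical points of $G$. Unless stated otherwise, $0\le\mu<1/2$, so that $0\le\alpha<1$.

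**Remark 2.** Any multi-affine $H$ and any starting point $Q^0$ come from a model: take $P^0=Q^0$ and $\Omega=H+\langle u^0,\cdot\rangle$. The added linear term does not affect the width. We can therefore describe examples by giving $H$.

**Thresholds.** For $2\le k\le\infty$, let $\mu_k(W)$ be the infimum of the $\mu\in(0,1)$ for which $(Q^t)$ fails to converge on some model of order at most $k$ and width at most $W$. The number of variables is unrestricted.

## 4 Convergence of the algorithm

### 4.1 A general convergence result

We use the inequality of Łojasiewicz (1965). If $G$ is real analytic near $\overline Q$, there are $\theta\in[1/2,1)$ and $C$ such that $|G(Q)-G(\overline Q)|^\theta\le C\|\nabla G(Q)\|$ near $\overline Q$. The next lemma adapts the argument of Attouch and Bolte (2009) to a sequence along which $G$ need not decrease.

**Lemma 3.** Let $(Q^t)$ stay in a compact subset of $(0,1)^N$. Suppose that there are numbers $V_t$ and constants $c,C>0$ such that, for all large $t$:

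1. $V_t-V_{t+1}\ge c\,\delta_{t+1}^2$;
2. $|V_t-G(Q^t)|\le C(\delta_t^2+\delta_{t-1}^2)$;
3. $\|\nabla G(Q^t)\|\le C\delta_t$.

Then $Q^t$ converges to a critical point $\overline Q$. Let $\theta$ be a Łojasiewicz exponent at $\overline Q$. The convergence is linear if $\theta=1/2$, and otherwise $\|Q^t-\overline Q\|=O(t^{-(1-\theta)/(2\theta-1)})$.

*Proof.* The sequence $V_t$ is bounded and eventually non-increasing. Call its limit $\overline V$. Then

$$r_t:=\sum_{s>t}\delta_s^2\le (V_t-\overline V)/c .$$

Hence $\delta_t\to0$, and every cluster point of $(Q^t)$ is critical with value $\overline V$. Cover the compact set of cluster points by finitely many Łojasiewicz neighbourhoods, and take the largest exponent $\theta$. Conditions 2 and 3 give

$$r_t=O\big(\delta_t^{1/\theta}+\delta_t^2+\delta_{t-1}^2\big)=O\big((r_{t-2}-r_t)^{1/(2\theta)}\big).$$

So $r_{t-2}-r_t\ge c'r_t^{2\theta}$ for large $t$, with $c'>0$. If $\theta=1/2$, or if some $r_t$ vanishes, linear convergence follows.

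Otherwise, $r_t^{1-2\theta}-r_{t-2}^{1-2\theta}$ is bounded below by a positive constant. This follows from the mean value theorem when $r_{t-2}\le2r_t$, and is immediate when $r_{t-2}>2r_t$. Thus $r_t=O(t^{-1/(2\theta-1)})$, and by Cauchy–Schwarz

$$\sum_{t<s\le2t}\delta_s\le\sqrt{t\,r_t}=O\big(t^{-(1-\theta)/(2\theta-1)}\big).$$

Summing over dyadic blocks proves convergence at this rate. There is then a single cluster point, so any exponent valid at that point can be used. ∎

### 4.2 Properties

In this subsection the width is at most $W$, and we fix $R>W/(1-2\mu)$.

**Compactness and gradient bound.**

**Lemma 4.** The sequence $(u^t)$ is bounded, $\|u^t-u^{t-1}\|_\infty\le R$ for all large $t$, and condition 3 of Lemma 3 holds.

*Proof.* The fields are bounded and $\alpha<1$, so (1) bounds $u^t$. It also gives

$$|u_i^{t+1}-u_i^t|\le(1+\alpha)W+\alpha|u_i^t-u_i^{t-1}|,$$

and $(1+\alpha)/(1-\alpha)=1/(1-2\mu)$. Finally,

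$$\partial_iG(Q^t)=\mu(u_i^t-u_i^{t-1})+h_i^t-h_i(Q^t)=O(\delta_t).\qquad∎$$

By Pinsker's inequality and compactness, $2\delta_t^2\le d_t\le C\delta_t^2$ for some $C$.

**Comparison of divergences.** Bounds for divergences under a bounded likelihood ratio are classical (see Birgé and Massart, 1998). We need their leading constants. Reversing a divergence costs a factor of about $R$, whereas a triangle inequality costs only about $R/\log R$.

**Lemma 5.** Suppose that the log-odds of $q$ and $r$ differ by at most $R$.

(a) We have $l(q,r)\le(R+1)\,l(r,q)$.

(b) Suppose $R\ge e$, and put $\ell=\log R$ and $\eta=(\ell-\log\ell)/R$. For every $p$,

$$l(p,r)\le C_1\,l(p,q)+C_2\,l(q,r),\qquad C_1=1+\frac1\eta,\quad C_2=1+\frac1{\eta\ell}.$$

*Proof.* Let $\phi$ be the logarithm of the likelihood ratio of $q$ to $r$ on $\{0,1\}$. Its two values have opposite signs and differ by at most $R$, so $|\phi|\le R$. Put $\chi(s)=e^s-1-s$.

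(a) Since $E_re^\phi=1$, we have

$$l(q,r)=E_r\int_0^\phi se^s\,ds,\qquad l(r,q)=E_r\int_0^\phi(e^s-1)\,ds .$$

Both integrands have the sign of $s$. Their ratio $s/(1-e^{-s})$ is at most $1+\max(s,0)$.

(b) We have $l(q,r)=E_q\phi=E_q\chi(-\phi)$. The function $\chi(s)/s^2=\int_0^1(1-v)e^{vs}dv$ is increasing, hence so is $\chi(\eta s)/\chi(-s)$. For $s\le R$, this ratio is therefore at most

$$\frac{\chi(\eta R)}{\chi(-R)}\le\frac{R/\ell-1}{R-1}\le\frac1\ell .$$

The Gibbs variational inequality and $\log x\le x-1$ now give

$$\eta E_p\phi\le l(p,q)+\log E_qe^{\eta\phi}\le l(p,q)+\eta E_q\phi+E_q\chi(\eta\phi)\le l(p,q)+\Big(\eta+\frac1\ell\Big)l(q,r).$$

We conclude with $l(p,r)=l(p,q)+E_p\phi$. ∎

**Sufficient decrease.** By (1), for every $Y\in(0,1)^N$,

$$S(Y)-\langle h^t,Y\rangle=(1-\mu)D(Y,Q^t)+\mu D(Y,Q^{t-1})+\text{const},\tag{2}$$

where the constant does not depend on $Y$. Since $H$ is affine in each variable, $H(Q^t)-H(Q^{t-1})=-\langle h^t,Q^t-Q^{t-1}\rangle$. Evaluating (2) at $Q^{t-1}$ and at $Q^t$ gives

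$$G(Q^{t-1})-G(Q^t)=(1-\mu)D_{t-1,t}-\mu D_{t,t-1}.\tag{3}$$

**Proposition 6.** If $\mu(R+2)<1$, conditions 1 and 2 of Lemma 3 hold with $V_t=G(Q^t)$.

*Proof.* By Lemmas 4 and 5(a), the right side of (3) is eventually at least $(1-\mu(R+2))d_t$. ∎

For pairwise energies, the reversed divergence in (3) can be cancelled exactly.

**Proposition 7.** Suppose that the energy is pairwise, that $R\ge e$, and that

$$\kappa:=\alpha(C_1+C_2)+\alpha^2<1 .$$

Then conditions 1 and 2 of Lemma 3 hold for a suitable sequence $V_t$.

*Proof.* Dropping a constant, write $H(Q)=\langle Q,LQ\rangle-\langle b,Q\rangle$ with $L$ strictly lower triangular. Then $h^t=b-LQ^t-L^{\top}Q^{t-1}$. Define

$$F(Y_1,Y_2,Y_3)=\langle Y_1,LY_2\rangle+\langle Y_2,LY_3\rangle+\langle Y_3,LY_1\rangle+\sum_{j=1}^3\big(S(Y_j)-\langle b,Y_j\rangle\big).$$

This is the mean field objective on a three-fold cover of the interaction graph. Put $F_t=F(Q^t,Q^{t-1},Q^{t-2})$.

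By cyclic symmetry, $F_{t+1}=F(Q^t,Q^{t-1},Q^{t+1})$. Moreover, $F(Q^t,Q^{t-1},Y)$ equals $S(Y)-\langle h^t,Y\rangle$ up to a term independent of $Y$. So (2) yields

$$F_{t+1}-F_t=(1-\mu)(D_{t+1,t}-D_{t-2,t})+\mu(D_{t+1,t-1}-D_{t-2,t-1}).$$

Let $U_t=G(Q^t)-\alpha F_t$. When we combine this identity with (3), the terms in $D_{t+1,t}$ cancel:

$$\frac{U_t-U_{t+1}}{1-\mu}=d_{t+1}-\alpha D_{t-2,t}+\alpha^2D_{t+1,t-1}-\alpha^2d_{t-1}.\tag{4}$$

For large $t$, Lemma 5(b) gives $D_{t-2,t}\le C_1d_{t-1}+C_2d_t$. With $\kappa'=\alpha C_1+\alpha^2$, the right side of (4) is then at least

$$d_{t+1}-(\kappa-\kappa')d_t-\kappa'd_{t-1}.$$

Since $\eta<1$, we have $C_1+C_2>3$, and hence $3\alpha<1$. Set

$$V_t=\frac{U_t+(1-\mu)(\kappa d_t+\kappa'd_{t-1})}{1-3\alpha}.$$

Then $(1-3\alpha)(V_t-V_{t+1})\ge(1-\mu)(1-\kappa)d_{t+1}$, which gives condition 1.

At a point $(Q,Q,Q)$, the function $F$ equals $3G(Q)$, and each of its three partial gradients equals $\nabla G(Q)$. Taylor's formula and the gradient bound of Lemma 4 give

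$$F_t=3G(Q^t)+O(\delta_t^2+\delta_{t-1}^2).$$

Condition 2 follows. ∎

### 4.3 Convergence

**Theorem 8 (Convergence).** On a model of width at most $W$, the iterates converge to a critical point, with the rates of Lemma 3, in both of the following cases:

(a) $0\le\mu\le1/(W+4)$;

(b) the energy is pairwise, $W$ exceeds an absolute constant, and $0\le\mu W\le\log W-\log\log W-2$.

*Proof.* In case (a), $\mu W<(1-2\mu)^2$. Hence some $R>W/(1-2\mu)$ satisfies $\mu(R+2)<1$, and Proposition 6 applies.

In case (b), put $\nu=\log W-\log\log W$ and $R=W+3\log W$. For large $W$, uniformly in $\mu$, we have $R>W/(1-2\mu)$ and $\alpha R\le\nu-2+o(1)$. Also,

$$C_1+C_2=2+\frac{R(1+1/\ell)}{\ell-\log\ell}\le2+\frac R{\ell-\log\ell-1}\le2+\frac R{\nu-1}.$$

Since $\alpha=O(\log W/W)$, we obtain

$$\kappa\le\frac{\nu-2+o(1)}{\nu-1}+3\alpha<1,$$

and Proposition 7 applies. In both cases Lemmas 3 and 4 conclude. ∎

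We claim no novelty for the endpoint $\mu=0$, which belongs to standard block descent theory (Xu and Yin, 2013).

## 5 Oscillations of the algorithm

### 5.1 A general non-convergence result

**Definition 9.** A *trap* is a family of pairwise disjoint, non-empty compact boxes $\mathcal K_s$ in log-odds coordinates, indexed by $s\in\mathbb Z/T\mathbb Z$ with $T\ge2$, such that a sweep maps each $\mathcal K_s$ into the interior of $\mathcal K_{s+1}$.

**Lemma 10.** If $H$ has a trap, there is a model with this $H$ on which $(Q^t)$ does not converge and $\inf_t\|\nabla G(Q^t)\|>0$. Both properties survive all sufficiently small changes of the energy, the prior and $\lambda$.

*Proof.* By Remark 2, we can place the prior in the interior of $\mathcal K_0$. The iterates then visit the boxes cyclically. Their union is compact and contains no fixed point, so $\|\nabla G\|$ has a positive minimum on it. The inclusions persist under perturbation, by continuity and compactness. ∎

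### 5.2 Constructions

**Two variables.** By (1), a variable that has just been strongly suppressed overshoots when it is released. Two mutually inhibiting variables can therefore take turns. This mechanism is known in neuroscience as post-inhibitory rebound (Perkel and Mulloney, 1974).

**Proposition 11.** Let $0<\mu<1/2$, and suppose that

$$\mu W\ge1,\qquad e^{\mu W}\ge\frac{60\,\mu W^2}{(1-2\mu)^2}.\tag{5}$$

Put $R=W/(1-2\mu)$ and $a=1+\log(2R)$. Then $H=Wq_1q_2+a(q_1+q_2)$ has width $W$ and has a trap. Moreover, $G$ has a unique critical point, to which the algorithm with $\lambda=0$ converges linearly.

*Proof.* The map $q\mapsto\sigma(-a-Wq)$ has Lipschitz constant at most $We^{-a}<1$ on $[0,1]$. This proves the last claim.

Let $v_n$ be the log-odds produced by the $n$-th single update, and put $B=(1+\alpha)W=(1-\alpha)R$. Equation (1) becomes

$$v_n+a=-B\sigma(v_{n-1})-\alpha(v_{n-2}+a).\tag{6}$$

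Let $K=B/(1+\alpha^3)\ge W$. Replace $\sigma(v_n)$ in (6) by $1,0,0$ for $n\equiv0,1,2\pmod3$. The resulting recursion has the periodic solution

$$\bar v_0=\alpha K-a,\qquad\bar v_1=-K-a,\qquad\bar v_2=-\alpha^2K-a .$$

Let $I_0,I_1,I_2$ be the closed intervals with these centres and with radii $1$, $\frac{1+\alpha}{2\alpha}$ and $1$.

We have $\mu\le\alpha\le2\mu$ and $8e^2<60$, so (5) gives $\min I_0\ge\log(2\alpha R)>0$. Also $\frac{1+\alpha}{2\alpha}\le\frac1\alpha\le K$, so $I_1$ and $I_2$ lie below $1-a=-\log(2R)<0$. Therefore

$$B(1-\sigma)<\frac{1-\alpha}{2\alpha}\ \text{ on }I_0,\qquad B\sigma<\frac{1-\alpha}2\ \text{ on }I_1\cup I_2 .$$

Suppose that $v_{n-2}\in I_{n-2}$ and $v_{n-1}\in I_{n-1}$, with interval indices taken modulo 3. For $n\equiv0,1,2$ respectively, (6) shows that $|v_n-\bar v_n|$ is strictly less than

$$\frac{1-\alpha}2+\frac{1+\alpha}2,\qquad\frac{1-\alpha}{2\alpha}+\alpha,\qquad\frac{1-\alpha}2+\alpha .$$

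Each of these is at most the radius of $I_n$. Hence $I_0\times I_1$, $I_2\times I_0$ and $I_1\times I_2$ form a trap. ∎

For instance, (5) holds for $\lambda=-0.1$ and $W=120$.

**An engine.** To remove the logarithm, we first build a small system driven by periodic external fields. Over one period, the term $\mu D_{t,t-1}$ of (3) will outweigh the other term, so that the system returns more energy than it receives. We then use the surplus to run a clock that supplies the fields.

Fix an integer $k\ge3$, put $M=k-2$, and fix $c>1$ and $m\in(0,1/2)$ such that

$$\Gamma_0:=M(c-1-\log c)-4\,l(m,1-m)>0 .\tag{7}$$

For the rest of this subsection $\mu\to0$, and implied constants may depend on $k,c,m$. Put

$$B=\frac c{\mu(1-2m)^2},\qquad\Lambda=2\log\frac1\mu,\qquad n=\lceil\Lambda^2\rceil,\qquad T=\lceil\Lambda^4\rceil .$$

An *engine* has $k$ marginals $y,y',x_1,\dots,x_M$, updated in this order, and the energy

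$$H_0=B(y-m)(y'-m)\Big(1-\prod_{i=1}^M(1-x_i)\Big).$$

Its derivatives in $y$ and $y'$ lie in $[-Bm,B(1-m)]$. Its derivatives in the $x_i$ lie in $[-Bm(1-m),B(1-m)^2]$. So $H_0$ has order $k$ and width at most $B$.

We prescribe states $\bar Q^j$, $j\in\mathbb Z/T\mathbb Z$, with log-odds $\bar u^j$.

| Phase $j$ | $y=y'$ | Log-odds of every $x_i$ |
|---|---|---|
| $0$ (suppression) | $1-m$ | $-c/\mu$ |
| $1$ (release) | $m$ | $\log(c-1)$ |
| $2,\dots,n+1$ (descent) | $m$ | decreasing to $-\Lambda$ in $n$ equal steps |
| $n+2,\dots,T-1$ (rest) | $m$ | $-\Lambda$ |

Define external fields by

$$g_i^j=(1-\mu)\bar u_i^j+\mu\bar u_i^{j-1}+\partial_iH_0 ,$$

where the derivative is evaluated with the variables before $i$ in phase $j$ and those after $i$ in phase $j-1$. By (1), a sweep for $H_0-\langle g^j,\cdot\rangle$ sends $\bar Q^{j-1}$ to $\bar Q^j$.

**Lemma 12.** We have $\|g^j\|_\infty=O(\Lambda)$ for all $j$, and

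$$\Gamma:=-\sum_j\langle g^j,\bar Q^j-\bar Q^{j-1}\rangle\ge\Gamma_0-o(1).$$

*Proof.* Consider first $y$ and $y'$, whose log-odds are bounded. For $j=0,1$ they are updated while every $x_i\le e^{-\Lambda}=\mu^2$, so the derivative of $H_0$ is $O(\mu)$. For $j\ge2$ it vanishes.

Consider next $x_i$. For $j\ne0$ the derivative vanishes, and the other two terms are $O(\Lambda)$. For $j=0$ the derivative is $c/\mu+O(\mu)$, which cancels the leading part of $(1-\mu)\bar u_i^0$. This proves the first claim.

Now apply (3) to each sweep and sum over a period. The values of $H_0+S$ telescope, and

$$\Gamma=\sum_j\big[\mu D(\bar Q^j,\bar Q^{j-1})-(1-\mu)D(\bar Q^{j-1},\bar Q^j)\big]\ge\mu D(\bar Q^1,\bar Q^0)-\sum_jD(\bar Q^{j-1},\bar Q^j).$$

In phase 1 we have $x_i=1-1/c$, so the first term on the right tends to $M(c-1)$. In the last sum, $y$ and $y'$ together contribute $4\,l(m,1-m)$. The release of each $x_i$ contributes $\log c+o(1)$.

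For the remaining moves, use $l(p,q)\le(p-q)(\sigma^{-1}(p)-\sigma^{-1}(q))$. The whole descent contributes $O(\Lambda/n)$, and the suppression contributes $O(\mu^2\cdot c/\mu)$. Both tend to zero. ∎

The long rest makes this orbit stable.

**Lemma 13.** For small $\mu$, there are radii $\rho_j\in[\rho,\mu^2]$, with $\log(1/\rho)=O(\Lambda^3)$, that have the following property in the maximum norm. If the log-odds are within $\rho_{j-1}$ of $\bar u^{j-1}$, and the external field is within $\rho/8$ of $g^j$, then after a sweep the log-odds are at distance less than $\rho_j$ from $\bar u^j$.

*Proof.* Suppose that the current log-odds errors are at most $\varepsilon$, where $\varepsilon\ge\rho$. The second derivatives of $H_0$ are $O(1/\mu)$, so by (1) one update produces an error less than $\mu^{-2}\varepsilon$. After a sweep, all errors are less than $\mu^{-2k}\varepsilon$.

In a rest phase, suppose also that $\varepsilon\le\mu^2$. Then $x_i$, $y-m$ and $y'-m$ are all $O(\mu^2)$, so the second derivatives of $H_0$ are $O(\mu)$. Each update produces an error of at most $O(\mu)\varepsilon+\rho/4<\varepsilon/2$.

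Take $\rho=\mu^{2+2k(n+2)}$. Set $\rho_j=\mu^{-2k(j+1)}\rho$ for $0\le j\le n+1$, and $\rho_j=\max(\rho_{j-1}/2,\rho)$ during the rest. Since $T-n-2$ exceeds $\log_2(1/\rho)=O(\Lambda^3)$, we have $\rho_{T-1}=\rho$, and the estimates close up over a period. ∎

**A clock.**

**Proposition 14.** Under (7), for every sufficiently small $\mu>0$, there is an $H$ of order $k$ that has a trap and whose width is at most

$$\Big(\frac c{(1-2m)^2}+o(1)\Big)\frac1\mu .$$

*Proof.* Take $T^2$ engines with states $Q_e$. Give each an offset $\tau(e)\in\mathbb Z/T\mathbb Z$, using every offset $T$ times. The engines are *in position $s$* if $Q_e=\bar Q^{s+\tau(e)}$ for all $e$. Define

$$A=\frac{T\Gamma}4,\qquad E_s=-\sum_e\big\langle g^{s+\tau(e)},\,Q_e-\bar Q^{s+\tau(e)}\big\rangle .$$

In position $s$, we have $E_s=0$ and $E_{s+1}=-T\Gamma=-4A$. By Lemma 12, $\Gamma_0\Lambda^4/8\le A\le\Lambda^{O(1)}$.

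Add clock variables $z_s,z_s'$ for $s\in\mathbb Z/T\mathbb Z$, and set

$$H=\sum_eH_0(Q_e)+\sum_s\big(Az_s+3Az_s'-2Az_{s+1}z_s'+z_sz_s'E_s\big).\tag{8}$$

The second sum is multi-affine of degree at most three, and the absolute values of its coefficients add up to $\Lambda^{O(1)}$. So $H$ has order $k$ and width at most $B+\Lambda^{O(1)}$, as required. A sweep visits all the $z_s$, then all the $z_s'$, then the engines.

We first compute the fields in the ideal situation where the engines are in position $s$, and both $z$ and $z'$ are the indicator vector of $s$.

- The field on $z_r$ is $-A+2Az_{r-1}'-z_r'E_r$. It equals $A$ for $r=s+1$, and $-A$ otherwise.
- Once $z$ is the indicator of $s+1$, the field on $z_r'$ is $-3A+2Az_{r+1}-z_rE_r$. It equals $A$ for $r=s+1$, $-A$ for $r=s$, and $-3A$ otherwise.
- Once $z'$ is also the indicator of $s+1$, engine $e$ receives the external field $\sum_rz_rz_r'g^{r+\tau(e)}=g^{s+1+\tau(e)}$.

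Now define the box $\mathcal K_s$. The log-odds of $z_s$ and $z_s'$ lie in $[A/2,4A]$, and those of the other clock variables lie in $[-4A,-A/2]$. The log-odds of engine $e$ lie within $\rho_{s+\tau(e)}$ of $\bar u^{s+\tau(e)}$.

Start a sweep in $\mathcal K_s$. The clock marginals are within $e^{-A/2}$ of their ideal values, and the engine marginals are within $\mu^2$ of theirs. So the fields on $z$ differ from the values above by at most $\Lambda^{O(1)}(e^{-A/2}+\mu^2)=o(1)$. By (1), each new log-odds differs from its field by $O(\mu A)=o(1)$. Hence $z$ lands in the interior of its intervals for $\mathcal K_{s+1}$. The same argument then applies to $z'$.

The external fields on the engines depend only on the clock. Their error is at most $\Lambda^{O(1)}e^{-A/2}$. This is below $\rho/8$, because $A\ge\Gamma_0\Lambda^4/8$ while $\log(1/\rho)=O(\Lambda^3)$. By Lemma 13, the sweep ends in the interior of $\mathcal K_{s+1}$. The boxes are disjoint in their clock coordinates, so they form a trap. ∎

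### 5.3 Thresholds

The constructions match the guarantees of Section 4, which gives our main result.

**Theorem 15 (Thresholds).**

(i) For pairwise energies and all sufficiently large $W$,

$$\log W-\log\log W-2\ \le\ W\mu_2(W)\ \le\ \log W+\log\log W+7 .$$

(ii) For $3\le k<\infty$, we have $\mu_k(W)\ge1/(W+4)$ for all $W$, and, with an absolute constant $C$,

$$\limsup_{W\to\infty}W\mu_k(W)\le\min\Big\{20,\ 1+C\sqrt{\tfrac{\log k}k}\Big\}.$$

(iii) For unrestricted energies, $W\mu_\infty(W)\to1$ as $W\to\infty$.

Every upper bound is witnessed by models on which the failure is stable under perturbation and the gradient stays bounded away from zero.

*Proof.* All the lower bounds come from Theorem 8. For the upper bound in (i), condition (5) holds when $\mu W=\log W+\log\log W+7$ and $W$ is large. We apply Proposition 11 and Lemma 10.

For (ii), let $c,m$ satisfy (7), and let $c'>c/(1-2m)^2$. For large $W$, Proposition 14 with $\mu=c'/W$ gives a trap in a model of width at most $W$. Hence

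$$\limsup_{W\to\infty}W\mu_k(W)\le \frac c{(1-2m)^2}.$$

The choice $c=5$, $m=1/4$ is admissible for every $k\ge3$, since $4-\log5>2\log3$. It gives the bound 20.

For large $k$, take $m=1/k$ and $c=1+4\sqrt{\log k/k}$. Then $(k-2)(c-1-\log c)\sim8\log k$, while $4\,l(m,1-m)\le4\log k$. So (7) holds and gives the second bound. Enlarging $C$ covers the remaining values of $k$.

Finally, (iii) follows from $1/(W+4)\le\mu_\infty(W)\le\mu_k(W)$, by letting $W$ and then $k$ tend to infinity. ∎

**Corollary 16.** For $\lambda>-1$, the algorithm converges on every model if and only if $\lambda\ge0$.

*Proof.* The case $\lambda>0$ is the theorem of Baqué et al. (2015), and $\lambda=0$ is covered by Theorem 8. For $-1/2<\lambda<0$, condition (5) holds when $W$ is large. For $\lambda\le-1/2$, take $N=1$ and $u^0\ne h$. Then $u^t-h=(-\alpha)^t(u^0-h)$ with $\alpha\ge1$, so $q^t$ does not converge. ∎

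## 6 Conclusion

The hypothesis $\lambda>0$ of Baqué et al. (2015) can be weakened to $\lambda\ge-1/(W+4)$, and for general energies this range is asymptotically optimal. Just beyond it, the endless loops that motivated their work occur on open sets of models. Pairwise models tolerate an over-relaxation larger by a factor $\log W$, and no class of higher order does.

We have not determined the exact constant for a fixed order $k\ge3$, nor the second-order term of the pairwise threshold. Identity (4) also uses the same order of updates in every sweep. It would be interesting to know whether the logarithm survives when that order varies.

## References

- M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.
- H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming* 116, 2009.
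- P. Baqué, J.-H. Hours, F. Fleuret and P. Fua. A provably convergent alternating minimization method for mean field inference. arXiv:1502.05832, 2015.
- P. Baqué, T. Bagautdinov, F. Fleuret and P. Fua. Principled parallel mean-field inference for discrete random fields. *CVPR*, 2016. arXiv:1511.06103.
- H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research* 42, 2017.
- A. Bhattacharya, D. Pati and Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122, 2023.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 1998.
- R. Caprio, A. Corenflos and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.
- A. Honkela, H. Valpola and J. Karhunen. Accelerating cyclic update algorithms for parameter estimation by pattern searches. *Neural Processing Letters* 17, 2003.
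- T. Lehmann, M.-K. von Renesse, A. Sambale and A. Uschmajew. A note on overrelaxation in the Sinkhorn algorithm. *Optimization Letters* 16, 2022. arXiv:2012.12562.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization* 26, 2016.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- C. Marcus and R. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A* 40, 1989.
- D. Perkel and B. Mulloney. Motor pattern production in reciprocally inhibitory neurons exhibiting postinhibitory rebound. *Science* 185, 1974.
- S. Plummer, D. Pati and A. Bhattacharya. Dynamics of coordinate ascent variational inference: a case study in 2D Ising models. arXiv:2007.06715, 2020.
- M. J. D. Powell. On search directions for minimization algorithms. *Mathematical Programming* 4, 1973.
- N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research* 14, 2013. arXiv:1212.0171.
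- R. Salakhutdinov and S. Roweis. Adaptive overrelaxed bound optimization methods. *ICML*, 2003.
- A. Thibault, L. Chizat, C. Dossal and N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms* 14, 2021. arXiv:1711.01851.
- Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences* 6, 2013.
- D. M. Young. *Iterative Solution of Large Linear Systems*. Academic Press, 1971.
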